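\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\tl}{\widetilde{\lambda}_k}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\sinth}[2]{\sin_\Theta(#1,#2)}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
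\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{One Direction Suffices:\\ A Short Proof of the Multitask Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multitask lemma of Cai, Chakraborty and Kpotufe bounds the error of spectral estimation of a shared subspace, with no dependence on the largest eigenvalue of the task covariance. We give a proof of about one page, under the same hypotheses and with the same conclusion. The proof examines only the direction of the subspace that is estimated worst. Along that direction the problem becomes a scalar inequality involving two norms of the noise matrix, and one net argument bounds both. No subspace perturbation theorem, matrix inverse or empirical eigengap is used. We also give short proofs of the resulting upper and lower bounds for linear regression, classification and additive-noise regression.
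\end{abstract}

\section{Introduction}\label{sec:intro}

When many prediction problems depend on the same few linear features, their data can be pooled to learn those features \citep{baxter2000,maurer2016,tripuraneni2021}. A natural procedure computes one vector from each task, stacks the vectors, and keeps the leading singular subspace. Its analysis is delicate when the tasks express some features much more strongly than others. Classical perturbation bounds then lose a factor that grows with the condition number of the task collection.

\citet{cck2026} showed that this loss can be avoided. Their main theorem, the \emph{multitask lemma}, covers any task statistics with independent sub-Gaussian errors and a population eigengap, and it leads to minimax rates in several models. They prove it by invoking the refined perturbation inequality of \citet{cai2018} and estimating the three random matrix functionals that appear in it. This paper addresses the following question.
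\begin{quote}
\emph{Is there an elementary reason why strongly represented directions do no harm?}
\end{quote}
There is one. The estimation error is attained along a single direction, and along any given direction the interaction with the noise grows only as the square root of the signal energy.

\subsection{Problem Formulation}

Each of $T$ independent tasks supplies $n$ observations $(X_{t,i},Y_{t,i})$ with $\E[Y_{t,i}\mid X_{t,i}]=g(X_{t,i}^\top\beta_t)$. The vectors $\beta_t\in\R^d$ span a subspace $\cV$ of known dimension $k$, and $\lambda_1\ge\dots\ge\lambda_k>0$ are the nonzero eigenvalues of the task covariance $\Sigma_\beta=T^{-1}\sum_t\beta_t\beta_t^\top$. An estimate $\hV$ incurs the loss $\sinth{\hV}{\cV}=\|\Pi_{\hV}-\Pi_{\cV}\|$, where $\Pi$ denotes orthogonal projection and the norm is the operator norm. The benchmark, which first appeared as a lower bound in \citet{niu2024}, is
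\[
\cR_\star=\left[\sqrt{\frac{d}{Tn\lambda_k}}+\sqrt{\frac{d}{Tn^2\lambda_k^2}}\right]\wedge1 .
\]
The following informal calculation shows where a factor involving $\lambda_1$ can enter, and how our proof avoids it.

\begin{example}\label{ex:idea}
Suppose that each $\beta_t$ is observed with $N(0,I_d/n)$ noise, and ignore terms quadratic in the noise. A unit vector $v\in\cV$ with energy $m=v^\top\Sigma_\beta v$ lies at height $m$ above the noise floor. The empirical second-moment matrix couples it to $\cV^\perp$ with strength about $\sqrt{md/(Tn)}$. The Davis--Kahan theorem divides the largest coupling by the smallest height, which gives $\sqrt{\lambda_1d/(Tn\lambda_k^2)}$. If both are measured at the same $v$, the ratio is $\sqrt{d/(Tnm)}$. This is at most the first term of $\cR_\star$, whichever direction $v$ is.
\end{example}

\subsection{Our Contribution}

\paragraph{$\bullet$ A short proof of the multitask lemma.}
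Section~\ref{sec:analysis} contains the entire proof. A one-line identity compares coupling and height along the worst direction (Lemma~\ref{lem:direction}). It gives a deterministic error bound that holds for every realization of the noise, however large (Proposition~\ref{prop:det}). The noise enters this bound through two norms whose concentration is routine (Lemma~\ref{lem:conc}). Table~\ref{tab:compare} lists the steps that are no longer needed. The original perturbation input is not hidden in the argument: it can be recovered from Lemma~\ref{lem:direction} (Remark~\ref{rem:cz}).

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the multitask lemma.}\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \citet{cck2026} & This paper\\
\midrule
Perturbation step & Proposition~1 of \citet{cai2018}, cited & An identity for one vector, proved here\\[1mm]
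Random quantities & Two empirical singular values, and a cross block projected onto a random subspace & Two norms of the error matrix\\[1mm]
Removal of $\lambda_1$ & Inverse square roots of the population and empirical signal blocks & Multiplication by a scalar\\[1mm]
Empirical eigengap & Established for small noise, with a separate case otherwise & Not needed\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{$\bullet$ Short proofs of the minimax rates.}
The rest of the paper, which the lemma does not depend on, recovers the three model-specific conclusions of \citet{cck2026}. One Fisher information calculation replaces their $\chi^2$ analysis of mixtures. It also removes the upper restrictions on $T$ from their lower bounds, namely $\log T\lesssim k$, $T\lesssim de^{cn}$ and $T\lesssim de^{c\sqrt n}$ in the three models. For additive-noise regression, the deterministic bound reduces their factor $\log(enT/\lambda_k)$ to $1+n^{-1}\log T$, so the rate is exact when $\log T\lesssim n$.

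\subsection{Other Related Work}

\paragraph{Shared representations.}
\citet{tripuraneni2021} gave upper and lower bounds for the linear model. \citet{niu2024} narrowed the gap to a factor $\sqrt{\lambda_1/\lambda_k}$, up to logarithms. The statement of the multitask lemma is due to \citet{cck2026}. So are the choice of estimators below and the verification of the population conditions by whitening and Stein's identity, which we repeat for completeness.

\paragraph{Matrix perturbation tools.}
Testing an invariant-subspace equation against principal vectors goes back to \citet{davis1970}. Lemma~\ref{lem:direction} is an elementary instance of that method. The idea of evaluating a perturbation and a gap at the same vector appears in the $\tan2\Theta$ theorem of \citet[Theorem~1]{motovilov2006}, which \citet{grubisic2013} extended to quadratic forms. \citet{nakatsukasa2020} obtains related improvements for Ritz vectors. Splitting a Gram matrix into projected noise and a noise Gram matrix is also standard; see \citet{cai2018} and, for condition-number-free estimation with independent heteroskedastic entries, \citet{zhou2023}. Our contribution is the observation that the one-vector inequality and this splitting already prove the multitask lemma.

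\paragraph{Lower bounds.}
\citet{niu2024} obtained the second term of $\cR_\star$ by randomizing the task coefficients. From \citet{cck2026} we borrow the rotation of a single basis vector, the tight frame and the hidden signs. The quartic dependence of divergence on signal amplitude in symmetric Gaussian mixtures appears in \citet{azizyan2013}.

\subsection{Organization and Notation}

\paragraph{Organization.}
Section~\ref{sec:prelim} gives definitions and the textbook facts we use. Section~\ref{sec:overview} states the results, Section~\ref{sec:analysis} proves the multitask lemma, and Section~\ref{sec:inst} applies it. Section~\ref{sec:discussion} concludes. The appendices contain a truncation argument for additive noise and the lower bounds.

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The $j$th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed constants of the statement at hand. For a confidence parameter $\tau\ge1$ we write
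\[
q=(d+\tau)/T .
\]

\section{Preliminaries}\label{sec:prelim}

\paragraph{Task statistics and surrogate quantities.}
Task $t$ produces a statistic $\widehat\beta_t\in\R^d$, with mean $\widetilde\beta_t$ and error $\varepsilon_t=\widehat\beta_t-\widetilde\beta_t$. Stacking these three families as rows gives $T\times d$ matrices with $\hA=\tA+E$. The surrogate subspace $\tV=\spn(\widetilde\beta_1,\dots,\widetilde\beta_T)$ is assumed to have dimension $k$. Put
\[
\tl=\lambda_k(\tA^\top\tA/T),\qquad
\Se=\E[E^\top E]/T,\qquad
M=\tA^\top\tA/T+\Se .
\]

\paragraph{Standard facts.}
Subspaces of equal dimension satisfy \citep[Section~I.5]{stewart1990}
\begin{equation}\label{eq:sin}
\sinth{\mathcal W}{\mathcal U}=\|\Pi_{\mathcal W^\perp}\Pi_{\mathcal U}\|
=\max_{x\in\mathcal U,\ \|x\|=1}\operatorname{dist}(x,\mathcal W)\le1 .
\end{equation}
We take three facts from \citet[Chapters~2 and~4]{vershynin2018}.
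\begin{itemize}
\item[(F1)] Up to constants, $\|\xi\|_{\psi_2}\le K$ is equivalent to $\Prob(|\xi|>z)\le2e^{-cz^2/K^2}$ for all $z>0$. Independent centered variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$.
\item[(F2)] We have $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$, and centering increases either norm by at most a constant factor. The average $\bar\xi$ of $N$ independent centered variables with $\psi_1$-norm at most $K$ satisfies Bernstein's inequality $\Prob(|\bar\xi|>Kz)\le2e^{-cN(z^2\wedge z)}$.
\item[(F3)] The unit sphere of $\R^j$ has a $1/4$-net with at most $9^j$ points. For any matrix $B$, $\|B\|\le2\max|x^\top By|$, where $x$ and $y$ range over such nets.
\end{itemize}

\section{Overview of Main Results}\label{sec:overview}

\subsection{General Multitask Lemma}

\paragraph{Setting.}
Three population quantities describe $M$ relative to the surrogate subspace:
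\[
\rho=\min_{x\in\tV,\ \|x\|=1}x^\top Mx,\qquad
\nu=\|\Pi_{\tV^\perp}\Se\Pi_{\tV^\perp}\|,\qquad
\delta_1=\|\Pi_{\tV}\Se\Pi_{\tV^\perp}\|/\tl .
\]

\paragraph{Estimator.}
The subspace $\hV^{(s)}$ is spanned by $k$ leading right singular vectors of $\hA$, with ties broken arbitrarily.

\begin{condition}\label{cond:main}
For fixed constants $K>0$ and $\gamma_0\in(0,1]$:
\begin{enumerate}
\item the errors $\varepsilon_t$ are independent, and $\|\langle\varepsilon_t,y\rangle\|_{\psi_2}\le K\sigma\|y\|$ for all $t$ and all $y\in\R^d$;
\item $\rho-\nu\ge\gamma_0\tl$.
\end{enumerate}
\end{condition}

The following is Theorem~3.3 of \citet{cck2026}.

\begin{theorem}[Multitask lemma]\label{thm:main}
Assume Condition~\ref{cond:main} and let $\tau\ge1$. With probability at least $1-e^{-\tau}$,
\[
\sinth{\hV^{(s)}}{\tV}\le
C\left(\left[
\sigma\sqrt{\frac{(d+\tau)\rho}{T\tl^2}}
+\sigma^2\sqrt{\frac{d+\tau}{T\tl^2}}
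+\sigma^2\,\frac{d+\tau}{T\tl}
+\delta_1\right]\wedge1\right),
\]
where $C$ depends only on $K$ and $\gamma_0$.
\end{theorem}

\subsection{Instantiations of the Multitask Lemma}

All three upper bounds are expressed through
\[
\cR_\tau(\ell)=\left[\sqrt{\frac{\ell\,(d+\tau)}{Tn\lambda_k}}+\ell\sqrt{\frac{d+\tau}{Tn^2\lambda_k^2}}\right]\wedge1,
\qquad\text{so that }\cR_\star=\cR_0(1).
\]

\subsubsection{Linear Regression}

\paragraph{Setting.}
Let $Y_t=X_t\beta_t+\xi_t\in\R^n$, with fixed designs satisfying $\kappa_{\min}I\preceq X_t^\top X_t/n\preceq\kappa_{\max}I$ for positive constants $\kappa_{\min},\kappa_{\max}$. The noise entries are independent and centered, with variance $\sigma_\xi^2$ and $\psi_2$-norm at most $K_\xi\sigma_\xi$.

\paragraph{Estimator.}
With $S=T^{-1}\sum_t(X_t^\top X_t/n)^{-1}$, take $\widehat\beta_t=S^{-1/2}(X_t^\top X_t)^{-1}X_t^\top Y_t$ and $\hV=S^{1/2}\hV^{(s)}$.

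\begin{theorem}[Linear regression upper bound]\label{thm:linear}
With probability at least $1-e^{-\tau}$, we have $\sinth{\hV}{\cV}\le C\cR_\tau(\sigma_\xi^2)$, where $C$ depends only on $\kappa_{\min},\kappa_{\max},K_\xi$.
\end{theorem}

\subsubsection{Generalized Linear Models with Gaussian Design}

\paragraph{Setting.}
The observations within a task are i.i.d., with $X_{t,i}\sim N(0,I_d)$ and $\|\beta_t\|\le1$. The link $g\in C^2(\R)$ has bounded first and second derivatives. In \emph{classification}, $Y_{t,i}\mid X_{t,i}\sim\operatorname{Ber}(g(X_{t,i}^\top\beta_t))$, and we set $h=g$. In \emph{additive-noise regression}, $Y_{t,i}=g(X_{t,i}^\top\beta_t)+\xi_{t,i}$, and we set $h=g^2$. Here the noise is centered, independent of the covariates, and has $\psi_2$-norm at most $K_\xi$. For $Z\sim N(0,1)$, define
\[
\alpha(r)=\E g'(rZ),\qquad
\alpha_g=\inf_{0\le r\le1}|\alpha(r)|,\qquad
n_g=\sup_{0\le r\le1}\left(1-\frac{\E h''(rZ)}{\alpha(r)^2}\right)_+ .
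\]
We assume $\alpha_g>0$, which makes $n_g$ finite.

\paragraph{Estimator.}
Take $\widehat\beta_t=n^{-1}\sum_iY_{t,i}X_{t,i}$ and $\hV=\hV^{(s)}$.

\begin{theorem}[Nonlinear upper bounds]\label{thm:nonlinear}
Let $n>n_g$. With probability at least $1-e^{-\tau}$, we have $\sinth{\hV}{\cV}\le C\cR_\tau(\ell)$, where $\ell=1$ for classification and $\ell=1+(\tau+\log T)/n$ for additive-noise regression. The constant depends only on $g$ and $K_\xi$.
\end{theorem}

The sample-size thresholds $n_{\rm cls}$ and $n_{\rm add}$ of \citet{cck2026} exceed the corresponding $n_g$. Their additive-noise bound has the larger factor $\ell=\log(enT/\lambda_k)+\tau$.

\subsubsection{Minimax Rates}

Let $\mathcal P(\lambda_k)$ be the set of tuples $(\beta_1,\dots,\beta_T)$ in the unit ball whose span $\cV$ has dimension $k$ and which satisfy $\lambda_k(\Sigma_\beta)\ge\lambda_k$. Write $\mathfrak R=\inf_{\hV}\sup_{\mathcal P(\lambda_k)}\E\sinth{\hV}{\cV}$.

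\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\eta\in(0,1)$. Suppose that $\mathcal P(\lambda_k)$ is nonempty, $k\le(1-\eta)d$ and $n\ge\eta k$. Then $\mathfrak R\ge c\cR_\star$ in each of the following models:
\begin{enumerate}
\item[(a)] linear regression with $X_t^\top X_t=n\kappa_{\min}I$ and $N(0,1)$ noise;
\item[(b)] classification with $0<g<1$ and with $g'/[g(1-g)]$ and $g''/[g(1-g)]$ bounded;
\item[(c)] additive-noise regression with $N(0,\sigma_\xi^2)$ noise, for fixed $\sigma_\xi>0$.
\end{enumerate}
\end{theorem}

Linear regression with Gaussian design is the case $g(z)=z$ of (c).

\begin{corollary}[Minimax rates]\label{cor:minimax}
Assume the hypotheses of Theorem~\ref{thm:lower} and of the relevant upper bound. Then $\mathfrak R\asymp\cR_\star$ in (a) and (b). In (a), the supremum may also range over all designs and noise laws allowed in Theorem~\ref{thm:linear} with $\sigma_\xi\le1$, provided $K_\xi$ admits Gaussian noise. In (c),
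\[
\cR_\star\lesssim\mathfrak R\lesssim\cR_0(1+n^{-1}\log T).
\]
\end{corollary}

\section{Analysis of the Multitask Lemma}\label{sec:analysis}

Let $G=\hA^\top\hA/T$, so that $\hV^{(s)}$ is spanned by $k$ leading eigenvectors of $G$. Write $s=\sinth{\hV^{(s)}}{\tV}$. We may assume $s>0$.

\paragraph{Deterministic reduction.}
We look at the unit vector of $\tV$ that is farthest from $\hV^{(s)}$.

\begin{lemma}[The worst direction]\label{lem:direction}
There are a unit vector $v\in\tV$ and a vector $u\in\tV^\perp$ with $\|u\|\le1$ such that
\[
s\,v^\top Gv+u^\top Gv\le s\,\lambda_{k+1}(G).
\]
\end{lemma}

\begin{proof}
Let $P$ project onto $\tV$, and let $R$ project onto the orthogonal complement of $\hV^{(s)}$. By \eqref{eq:sin}, $PRP$ has a unit eigenvector $v\in\tV$ with eigenvalue $s^2$. Then $w=Rv/s$ is a unit vector with $Pw=sv$. Hence $w=sv+u$, where $u\in\tV^\perp$ and $\|u\|\le1$. Since $Rw=w$ and $R$ commutes with $G$,
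\[
s\,v^\top Gv+u^\top Gv=w^\top Gv=w^\top GRv=s\,w^\top Gw\le s\,\lambda_{k+1}(G).\qedhere
\]
\end{proof}

Let the columns of $U\in\R^{T\times k}$ be an orthonormal basis of the column space of $\tA$. The noise will enter only through
\[
a=\frac{\|U^\top E\|}{\sqrt T}
\qquad\text{and}\qquad
b=\left\|\frac{E^\top E}{T}-\Se\right\| .
\]

\begin{proposition}[Deterministic bound]\label{prop:det}
For every realization of $E$,
\[
(\rho-\nu)\,s\le3a\sqrt\rho+3b+\delta_1\tl .
\]
\end{proposition}

\begin{proof}
Expand $\hA=\tA+E$ and use $\tA^\top E=\tA^\top UU^\top E$. For $x,y$ in the unit ball, this gives
\[
|x^\top(G-M)y|\le\frac{a}{\sqrt T}\bigl(\|\tA x\|+\|\tA y\|\bigr)+b .
\]
Take $u,v$ from Lemma~\ref{lem:direction} and put $m=v^\top Mv$. Then $m\ge\rho>0$ and $\|\tA v\|\le\sqrt{Tm}$, while $\tA$ vanishes on $\tV^\perp$. Therefore
\begin{align*}
v^\top Gv&\ge m-2a\sqrt m-b,\\
|u^\top Gv|&\le\delta_1\tl+a\sqrt m+b,\\
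\lambda_{k+1}(G)&\le\max_{x\in\tV^\perp,\ \|x\|=1}x^\top Gx\le\nu+b,
\end{align*}
where the last line starts with the Courant--Fischer formula. Insert these in Lemma~\ref{lem:direction} and use $s\le1$:
\[
(m-\nu)\,s\le3a\sqrt m+3b+\delta_1\tl .
\]
Now multiply by $\rho/m\le1$. The left side becomes $(\rho-\nu\rho/m)s\ge(\rho-\nu)s$. On the right, $\sqrt m$ becomes $\rho/\sqrt m\le\sqrt\rho$, and the other terms do not increase.
\end{proof}

\paragraph{Concentration of the two norms.}
The next lemma is the usual net argument. We allow nonzero means so that it can be reused in Appendix~\ref{app:additive}.

\begin{lemma}[Noise concentration]\label{lem:conc}
Let $E$ be any random $T\times d$ matrix whose rows $\varepsilon_t^\top$ satisfy Condition~\ref{cond:main}(1). With probability at least $1-e^{-\tau}$,
\[
\frac{\|U^\top(E-\E E)\|}{\sqrt T}\le C\sigma\sqrt q,
\qquad
\frac{\|E^\top E-\E[E^\top E]\|}{T}\le C\sigma^2(\sqrt q+q).
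\]
\end{lemma}

\begin{proof}
For fixed unit vectors $x,y$ of the appropriate dimensions, the two bilinear forms are the centered versions of
\[
\frac1{\sqrt T}\sum_t(Ux)_t\langle\varepsilon_t,y\rangle
\qquad\text{and}\qquad
\frac1T\sum_t\langle\varepsilon_t,x\rangle\langle\varepsilon_t,y\rangle .
\]
After centering, the first has $\psi_2$-norm at most $C\sigma/\sqrt T$, because $\|Ux\|=1$. The second is an average of independent variables with $\psi_1$-norm at most $C\sigma^2$. By (F1) and (F2), each exceeds half its claimed bound in absolute value with probability at most $2e^{-6(d+\tau)}$, if $C$ is large enough. By (F3) and $k\le d$, the total failure probability is at most $4\cdot9^{2d}e^{-6(d+\tau)}\le e^{-\tau}$.
\end{proof}

\paragraph{Resulting bound.}
It remains to combine the last two statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\E E=0$, Lemma~\ref{lem:conc} gives, with probability at least $1-e^{-\tau}$,
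\begin{equation}\label{eq:ab}
a\le C\sigma\sqrt q,\qquad b\le C\sigma^2(\sqrt q+q).
\end{equation}
Substitute these in Proposition~\ref{prop:det} and divide by $\rho-\nu\ge\gamma_0\tl$:
\[
s\le C\left[\frac{\sigma\sqrt{q\rho}+\sigma^2\sqrt q+\sigma^2q}{\tl}+\delta_1\right].
\]
Together with $s\le1$, this is the theorem.
\end{proof}

\begin{remark}[Comparison with the Cai--Zhang inequality]\label{rem:cz}
Let $\widetilde V,\widetilde V_\perp$ be orthonormal bases of $\tV,\tV^\perp$, and set $Y=\hA\widetilde V$ and $Y_\perp=\hA\widetilde V_\perp$. Let $\Pi_Y$ project onto the column space of $Y$. The vector $\hA v$ lies in that space and has length $z\ge\sigma_k(Y)$. Lemma~\ref{lem:direction} thus gives $s\,(z^2-\sigma_{k+1}^2(\hA))\le z\|\Pi_YY_\perp\|$. If $\sigma_k(Y)>\sigma_{k+1}(\hA)$, monotonicity in $z$ yields
\[
s\le\frac{\sigma_k(Y)\,\|\Pi_YY_\perp\|}{\sigma_k^2(Y)-\sigma_{k+1}^2(\hA)} .
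\]
This is the operator-norm bound of \citet[Proposition~1]{cai2018}, where the original proof begins. Its three random quantities must then be estimated separately. We avoid them by passing to population quantities before eliminating $v$.
\end{remark}

\section{Instantiations of the Multitask Lemma}\label{sec:inst}

Suppose that Condition~\ref{cond:main}(2) holds, $\delta_1=0$ and $\|\Se\|\lesssim\sigma^2$. Then $\rho\le\tl+C\sigma^2$. On the event \eqref{eq:ab}, Proposition~\ref{prop:det} therefore gives
\begin{equation}\label{eq:twoterm}
\sinth{\hV^{(s)}}{\tV}\lesssim
\left[\sigma\sqrt{q/\tl}+\sigma^2\sqrt q/\tl\right]\wedge1 .
\end{equation}
We dropped $\sigma^2q/\tl$ because it is the square of the first term and the bound is capped at one. If $\sigma^2=\ell/n$ and $\tl\gtrsim\lambda_k$, the right side is at most $C\cR_\tau(\ell)$.

\subsection{Linear Regression}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
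We have $\kappa_{\max}^{-1}I\preceq S\preceq\kappa_{\min}^{-1}I$ and $\widetilde\beta_t=S^{-1/2}\beta_t$. Hence $\cV=S^{1/2}\tV$ and $\tl\ge\kappa_{\min}\lambda_k$. The error is $\varepsilon_t=B_t\xi_t$, where $B_t=S^{-1/2}(X_t^\top X_t)^{-1}X_t^\top$ has norm at most $C/\sqrt n$. By (F1), Condition~\ref{cond:main}(1) holds with $\sigma^2=\sigma_\xi^2/n$, so \eqref{eq:ab} has probability at least $1-e^{-\tau}$. Moreover,
\[
\Se=\frac{\sigma_\xi^2}{T}\sum_tB_tB_t^\top=\sigma^2I .
\]
Thus $\delta_1=0$ and $\rho-\nu=\tl$, and \eqref{eq:twoterm} applies. Finally, by the distance formula in \eqref{eq:sin}, applying $S^{1/2}$ to both subspaces multiplies the loss by at most $\|S^{1/2}\|\|S^{-1/2}\|\le\sqrt{\kappa_{\max}/\kappa_{\min}}$.
\end{proof}

\subsection{Nonlinear Models with Isotropic Gaussian Covariates}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Put $\alpha_t=\alpha(\|\beta_t\|)$ and $c_t=\E h''(\|\beta_t\|Z)$. For an observation $(X,Y)$ from task $t$, $\E[Y^2\mid X]$ equals $h(X^\top\beta_t)$ plus a constant. Gaussian integration by parts gives
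\[
\E[YX]=\alpha_t\beta_t,\qquad
\E[Y^2XX^\top]=\E[Y^2]\,I+c_t\beta_t\beta_t^\top .
\]
The first identity shows that $\tV=\cV$ and $\tl\ge\alpha_g^2\lambda_k$. The two together show that
\[
M=\frac1T\sum_t\E[\widehat\beta_t\widehat\beta_t^\top]
=\frac{\sum_t\E[Y_{t,1}^2]}{nT}\,I+\frac1T\sum_t\left(1-\frac{1-c_t/\alpha_t^2}{n}\right)\widetilde\beta_t\widetilde\beta_t^\top .
\]
As $n$ is an integer greater than $n_g$, every coefficient in parentheses is at least $\gamma_0=1-n_g/(\lfloor n_g\rfloor+1)>0$. Hence $\delta_1=0$ and $\rho-\nu\ge\gamma_0\tl$. The second identity also gives $\|\Se\|\lesssim1/n$.

It remains to establish \eqref{eq:ab} with $\sigma^2=\ell/n$. In classification, $|Y\langle X,y\rangle|\le|\langle X,y\rangle|$. So (F1) gives Condition~\ref{cond:main}(1) with $\sigma^2=1/n$, and Lemma~\ref{lem:conc} applies. For additive noise, \eqref{eq:ab} is Lemma~\ref{lem:additive}. In both cases \eqref{eq:twoterm} completes the proof.
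\end{proof}

\subsection{Minimax Rates}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower}, proved in Appendix~\ref{app:lower}. Let $\ell_0=1$ in (a) and (b), and $\ell_0=1+n^{-1}\log T$ in (c). By Theorems~\ref{thm:linear} and~\ref{thm:nonlinear}, uniformly over the class, the loss exceeds $C(1+\tau)^{3/2}\cR_0(\ell_0)$ with probability at most $e^{-\tau}$ for every $\tau\ge1$. Integrating this tail bounds the risk by $C\cR_0(\ell_0)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The largest task eigenvalue is absent from the multitask lemma because a direction with energy $m$ has a gap of $m-\nu$ and a linear noise term of order only $a\sqrt m$. This comparison is deterministic. To treat heavier tails or dependent tasks it is enough to bound $a$ and $b$, as Appendix~\ref{app:additive} illustrates.

We have not revisited the extensions of \citet{cck2026} to task-dependent links and non-isotropic Gaussian designs. They use the multitask lemma only through its statement. We also leave open whether $\cR_\star$ is the exact additive-noise rate when $\log T$ is much larger than $n$.

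\appendix

\section{Proof for Section~\ref{sec:inst}: Additive Noise}\label{app:additive}

Because Proposition~\ref{prop:det} is deterministic, truncation is needed only to bound $a$ and $b$. The population quantities are left as they are.

\begin{lemma}\label{lem:additive}
In additive-noise regression, let $\ell=1+(\tau+\log T)/n$ and $\sigma^2=\ell/n$. Then \eqref{eq:ab} holds with probability at least $1-e^{-\tau}$.
\end{lemma}

\begin{proof}
The responses have bounded $\psi_2$-norm, since $g$ is Lipschitz and $\|\beta_t\|\le1$. For a unit vector $y$, (F2) gives
\begin{equation}\label{eq:bern}
\Prob(|\langle\varepsilon_t,y\rangle|>z)\le2e^{-cn(z^2\wedge z)},
\qquad\text{and hence}\qquad
\|\langle\varepsilon_t,y\rangle\|_{L^4}\le C/\sqrt n .
\end{equation}
Let $L^2=C_1\ell$ and $\Omega_t=\{\sum_iY_{t,i}^2\le nL^2\}$. For a large enough constant $C_1$, we have $L\ge1\vee\max_t\|\widetilde\beta_t\|$, and (F2) gives $\Prob(\Omega_t^c)\le e^{-\tau}/(2T)$. Let $E'$ have the independent rows $\varepsilon_t'=\varepsilon_t\mathbf 1_{\Omega_t}$. Then $E'=E$ with probability at least $1-e^{-\tau}/2$.

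We claim that $\Prob(|\langle\varepsilon_t',y\rangle|>z)\le2e^{-cnz^2/L^2}$. For $z\le4L$ this follows from \eqref{eq:bern}. For $z>4L$, let $W=(X_{t,i}^\top y)_{i\le n}\sim N(0,I_n)$. By Cauchy--Schwarz, $|\langle\varepsilon_t',y\rangle|\le L(\|W\|/\sqrt n+1)$. The event in question therefore forces $\|W\|>\sqrt n+\sqrt n\,z/(2L)$, which has probability at most $e^{-nz^2/(8L^2)}$ by Gaussian concentration. This proves the claim. By (F1), Lemma~\ref{lem:conc} applies to $E'$, and we use it with $\tau+1$ in place of $\tau$.

It remains to compare the centerings. By \eqref{eq:bern}, Cauchy--Schwarz and $\Prob(\Omega_t^c)\le1/T\le q$,
\[
|\E\langle\varepsilon_t',y\rangle|=|\E[\langle\varepsilon_t,y\rangle\mathbf 1_{\Omega_t^c}]|\le C\sqrt{q/n},
\qquad
\E[\langle\varepsilon_t,y\rangle^2\mathbf 1_{\Omega_t^c}]\le C\sqrt q/n .
\]
Thus $\|\E E'\|/\sqrt T\le C\sigma\sqrt q$ and $\|\E[E'^\top E']/T-\Se\|\le C\sigma^2\sqrt q$. The triangle inequality gives \eqref{eq:ab}, except on an event of probability at most $e^{-\tau}/2+e^{-\tau-1}\le e^{-\tau}$.
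\end{proof}

\section{Lower-Bound Proofs}\label{app:lower}

Write $\lambda=\lambda_k$ and $\cV_0=\spn(e_1,\dots,e_{k-1})$. For $u$ in the unit sphere $\mathbb S$ of $\cV_0^\perp$, let $\cV_u=\cV_0\oplus\spn(u)$. Consider positive densities $p_u$ that are continuously differentiable in $u$. Their \emph{score} is the derivative of $\log p_u$ along a unit-speed great circle of $\mathbb S$. We say that the family has \emph{information at most $J$} if every such score has second moment at most $J$ under $p_u$.

\subsection{Shared Reduction}

We use Assouad's lemma in the following form \citep[Theorem~2.12]{tsybakov2009}. Suppose laws indexed by $\omega\in\{\pm1\}^j$ are within total variation distance $1/2$ whenever their indices differ in one coordinate. Then, for some $\omega$, any given estimator of $\omega$ errs on at least $j/4$ coordinates in expectation.

\begin{lemma}[From information to risk]\label{lem:assouad}
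Suppose that each $p_u$ is a mixture of data distributions with parameters in $\mathcal P(\lambda)$ and shared subspace $\cV_u$. If the family has information at most $J$, then $\mathfrak R\ge\frac1{32}\bigl(\sqrt{(d-k)/J}\wedge1\bigr)$.
\end{lemma}

\begin{proof}
Along a great circle, the derivative of $\sqrt{p_u}$ has $L^2$-norm at most $\sqrt J/2$. The shorter arc between two points is at most twice as long as the chord, so
\[
\mathrm{TV}(p_u,p_{u'})\le\|\sqrt{p_u}-\sqrt{p_{u'}}\|_{L^2}\le\sqrt J\,\|u-u'\| .
\]
Put $j=d-k$ and $\epsilon=\frac14(\sqrt{j/J}\wedge1)$, and define
\[
u_\omega=\sqrt{1-\epsilon^2}\,e_k+\frac{\epsilon}{\sqrt j}\sum_{i=1}^j\omega_ie_{k+i}.
\]
Neighboring indices give total variation at most $2\epsilon\sqrt{J/j}\le1/2$. If $\omega$ and $\omega'$ differ in a fraction $x$ of their coordinates, then $\langle u_\omega,u_{\omega'}\rangle=1-2\epsilon^2x\ge0$. Their subspaces are therefore at distance at least $\epsilon\sqrt{2x}\ge\epsilon x$. Rounding an estimate to the nearest $\cV_{u_\omega}$ at most doubles its loss. Assouad's lemma now gives a risk of at least $\epsilon/8$ under some $p_{u_\omega}$, and hence under some component of that mixture.
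\end{proof}

\subsection{Information in One Task}

\begin{lemma}\label{lem:info}
In each model of Theorem~\ref{thm:lower}, the data of one task have centered scores and information at most
\begin{enumerate}
\item[(i)] $Cnr^2$, if $\beta=\beta_0+ru$ with fixed $\beta_0\in\cV_0$ and $r\in\R$;
\item[(ii)] $Cn^2r^4$, if $\beta=\zeta ru$ with an unobserved uniform sign $\zeta$ and $0<r\le n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dot u$ be the unit tangent of the great circle. It is orthogonal to $u$ and to $\cV_0$.

\emph{Model (a).} The statistic $Z=X^\top Y/\sqrt{n\kappa_{\min}}\sim N(\sqrt{n\kappa_{\min}}\,\beta,I)$ is sufficient. With $\mu=r\sqrt{n\kappa_{\min}}$, the two scores are $\mu Z^\top\dot u$ and $\mu(Z^\top\dot u)\tanh(\mu Z^\top u)$. The variable $Z^\top\dot u$ is standard normal and independent of $Z^\top u$. So the scores are centered, with second moments $\mu^2$ and at most $\mu^4(1+\mu^2)$.

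\emph{Models (b) and (c).} Let $f(y,z)$ be the log-density of the response given $X^\top\beta=z$. Its derivative in $z$ is $f'(y,z)=(y-g(z))\varphi(z)$, with $\varphi=g'/[g(1-g)]$ in (b) and $\varphi=g'/\sigma_\xi^2$ in (c). The functions $g',\varphi,\varphi'$ are bounded; in (b), note that $\varphi'=g''/[g(1-g)]-(1-2g)\varphi^2$. Hence
\begin{equation}\label{eq:score}
|f'(y,z)|\le C|y-g(z)|,\qquad
|f'(y,z)-f'(y,z')|\le C\bigl(1+|y-g(z)|\bigr)|z-z'| .
\end{equation}
Put $z_i=X_i^\top\beta$, $\xi_i=Y_i-g(z_i)$ and $W_i=X_i^\top\dot u$. The pairs $(z_i,Y_i)$ are i.i.d.; in case (ii) this holds because their joint law given $\zeta$ does not depend on $\zeta$. Given $z_i$, the residual $\xi_i$ is centered and has a bounded fourth moment. The $W_i$ are i.i.d.\ standard normal and independent of $\zeta$ and of all these pairs.

In case (i) the score is $r\sum_iW_if'(Y_i,z_i)$, and the claim follows from \eqref{eq:score}.

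In case (ii) the likelihood is proportional to $\prod_ie^{f(Y_i,z_i)}+\prod_ie^{f(Y_i,-z_i)}$. Let
\[
\Lambda=\sum_i\bigl[f(Y_i,z_i)-f(Y_i,-z_i)\bigr],\qquad\theta=\tanh(\Lambda/2).
\]
The two terms of the likelihood have relative weights $(1\pm\theta)/2$. The score is therefore $\zeta r\sum_iW_iH_i$, where
\[
H_i=\theta f'(Y_i,z_i)+\frac{1-\theta}{2}\bigl[f'(Y_i,z_i)-f'(Y_i,-z_i)\bigr].
\]
It is centered and has second moment $r^2\sum_i\E H_i^2$. By \eqref{eq:score},
\[
|H_i|\le C|\Lambda||\xi_i|+C(1+|\xi_i|)|z_i|,
\qquad
\Bigl|\Lambda-2\sum_iz_if'(Y_i,z_i)\Bigr|\le C\sum_i(1+|\xi_i|)z_i^2 .
\]
Since $z_i\sim N(0,r^2)$, the variables $z_if'(Y_i,z_i)$ are independent and centered with $L^4$-norm at most $Cr$. Thus $\|\Lambda\|_{L^4}\le C(\sqrt n\,r+nr^2)\le C\sqrt n\,r$. Cauchy--Schwarz gives $\E H_i^2\le Cnr^2$, which proves (ii).
\end{proof}

\subsection{Completion of the Proof}

For all integers $N\ge j\ge1$ there is a unit-norm tight frame, that is, a family of unit vectors $x_1,\dots,x_N\in\R^j$ with $\sum_tx_tx_t^\top=(N/j)I$ \citep{benedetto2003}. Also, information bounds add over independent tasks, because the scores are centered.

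\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\mathcal P(\lambda)$ is nonempty, the rank and trace of $\Sigma_\beta$ give $T\ge k$ and $k\lambda\le1$. Recall also that $d-k\ge\eta d$.

\emph{First term.} Take a tight frame $x_1,\dots,x_T$ in $\R^k$ and set $\beta_t=\sqrt{k\lambda}\,[e_1,\dots,e_{k-1},u]\,x_t$. Then $\|\beta_t\|\le1$ and $\Sigma_\beta=\lambda\Pi_{\cV_u}$. The coefficients $r_t$ of $u$ satisfy $\sum_tr_t^2=T\lambda$. Lemmas~\ref{lem:info}(i) and~\ref{lem:assouad} give
\[
\mathfrak R\gtrsim\sqrt{\frac{d}{Tn\lambda}}\wedge1 .
\]
This proves the theorem if $n\lambda\ge\eta/2$, since the first term of $\cR_\star$ then dominates up to a constant. It also proves it if $n\lambda<\eta/2$ and $T<2k$, since then $Tn\lambda\le d$ and the right side equals one.

\emph{Second term.} In the remaining case, $n\lambda<\eta/2$ and $T\ge2k$, so $k\lambda\le n\lambda/\eta\le1/2$. Give $\lceil T/2\rceil$ tasks the parameters $\zeta_t\sqrt{2\lambda}\,u$, with independent hidden signs. Let the other $\lfloor T/2\rfloor$ parameters form a fixed unit-norm tight frame of $\cV_0$, or be zero if $k=1$. The eigenvalue of $\Sigma_\beta$ along $u$ is at least $\lambda$. For $k\ge2$, its eigenvalue on $\cV_0$ is
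\[
\frac{\lfloor T/2\rfloor}{T(k-1)}\ge\frac{T-1}{2T(k-1)}\ge\frac1{2k}\ge\lambda .
\]
Every sign pattern therefore belongs to $\mathcal P(\lambda)$. The frame tasks do not depend on $u$, and Lemma~\ref{lem:info}(ii) applies to the others because $2n\lambda\le1$. The total information is at most $CTn^2\lambda^2$, so Lemma~\ref{lem:assouad} gives
\[
\mathfrak R\gtrsim\sqrt{\frac{d}{Tn^2\lambda^2}}\wedge1 .
\]
As $n\lambda\le1$, the right side is at least $\cR_\star/2$.
\end{proof}

\end{document}
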